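\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\su}{\subseteq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Vol}{Vol}

\title{Sharp asymptotics for the extension complexity\\ of random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{extension complexity} of a polytope $P$ is the least number of facets of a polytope that projects onto $P$. Kwan, Sauermann and Zhao showed that the convex hull of random points in a $d$-dimensional ball, or on its boundary, typically has extension complexity of order $\sqrt n$, where $n$ is the number of vertices and $d$ is fixed. Their proof loses a factor that is at least exponential in $d$.

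We strengthen this in three ways. First, for random points in a ball, or in any smooth convex body of positive curvature, we prove that the extension complexity is typically $(2+o(1))\sqrt{dn}$. Thus Padrol's parameter-counting lower bound is asymptotically exact in every dimension. Second, for random points on a sphere we prove the same upper bound for all $d\le c\log n/\log\log n$, and it is asymptotically exact whenever $d\to\infty$ in this range. Finally, we show that the order of magnitude is still $\sqrt n$ for random points in a cube, a simplex or any other simple polytope.
\end{abstract}

\section{Introduction}

An octahedron has eight facets, but it is a shadow of a five-dimensional simplex, which has six. Savings of this kind are measured by the \emph{extension complexity} $\xc(P)$ of a polytope $P$: the least number of facets of a polytope, of any dimension, that has $P$ as an affine image. It is the size of the smallest linear program that describes $P$.

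There is a simple limit on how much can be saved. Up to affine equivalence, a polytope with $k$ facets depends on at most about $k^2/4$ real parameters, whereas $n$ points in $\RR^d$ depend on $dn$. So a generic $d$-dimensional polytope with $n$ vertices should have extension complexity at least about $2\sqrt{dn}$. Fiorini, Rothvo\ss{} and Tiwary~\cite{FRT} introduced this kind of argument for polygons, and Padrol~\cite{Pad} proved the lower bound $2\sqrt{dn-d}-d+1$ for generic simplicial polytopes.

This count ignores convexity, and it is not at all clear that it should be close to the truth. Shitov~\cite{Sh1} found an open set of $n$-gons with extension complexity at most $17\sqrt n$, and later proved the bound $147n^{2/3}$ for all $n$-gons~\cite{Sh2}. Kwan, Sauermann and Zhao~\cite{KSZ} proved the bound $24\sqrt n$ for polygons inscribed in a circle. They also showed, for each fixed $d$, that the convex hull of random points in a ball or on a sphere typically has extension complexity $\Theta(\sqrt n)$. Their ideas were recently used by Black, Hertrich, Kober and Loho~\cite{BHKL} to bound the so-called virtual extension complexity of polygons. To our knowledge, \cite{KSZ} still gives the best upper bounds for random polytopes. The constants in that proof grow at least exponentially with $d$, and its authors asked about the dependence on $d$, about slowly growing dimensions, and about other containers such as cubes and simplices.

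We address all three questions. Our main result is that the parameter count gives the right answer, including the constant. Call a convex body \emph{smooth} if its boundary is of class $C^2$ and has positive Gaussian curvature everywhere.

\begin{thm}\label{thm:smooth}
Fix $d\ge2$ and a smooth convex body $K\su\RR^d$. Let $P$ be the convex hull of $m$ independent uniformly random points in $K$, and let $f_0$ be its number of vertices. Then a.a.s.\footnote{That is, with probability tending to $1$ as the number of random points tends to infinity.}
\[
\xc(P)=(2+o(1))\sqrt{df_0}.
\]
If $K$ is a ball, then a.a.s.\ $2\sqrt{df_0}-d-1\le\xc(P)\le\big(2+f_0^{-1/(2000d)}\big)\sqrt{df_0}$.
\end{thm}

Here $f_0$ is a.a.s.\ $(c_K+o(1))m^{(d-1)/(d+1)}$ for some $c_K>0$. For a disc, the value of $c_K$ found by R\'enyi and Sulanke~\cite{RS} shows that $\xc(P)/m^{1/6}$ converges in probability to $4(2\pi^2/3)^{1/6}\,\Gamma(5/3)^{1/2}\approx5.20$.

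Our second result concerns points on a sphere, and allows the dimension to grow.

\begin{thm}\label{thm:sphere}
Let $2\le d=d(n)\le10^{-4}\log n/\log\log n$, and let $P$ be the convex hull of $n$ independent uniformly random points on the unit sphere in $\RR^d$. Then a.a.s.
\[
2\sqrt{(d-1)n}-d-1\le\xc(P)\le\big(2+n^{-1/(2000d)}\big)\sqrt{dn}.
\]
In particular, if $d\to\infty$ then a.a.s.\ $\xc(P)=(2+o(1))\sqrt{dn}$.
\end{thm}

A point on the sphere has only $d-1$ degrees of freedom. For fixed $d$ this leaves a factor of $\sqrt{d/(d-1)}$ between the two bounds, which we have not been able to remove. In both theorems the lower bound is Padrol's argument, and the upper bound is new. Both upper bounds come from one deterministic statement, Theorem~\ref{thm:det}.

Finally, a simpler version of the method works for containers that are far from smooth.

\begin{thm}\label{thm:cube}
Fix $d\ge2$ and a simple $d$-dimensional polytope $K$. Let $P$ be the convex hull of $m$ independent uniformly random points in $K$, and let $f_0$ be its number of vertices. Then a.a.s.\ $\xc(P)=\Theta(\sqrt{f_0})=\Theta\big((\log m)^{(d-1)/2}\big)$.
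\end{thm}

After fixing notation in Section~\ref{sec:prelim}, we outline the proofs in Section~\ref{sec:outline}.

\section{Preliminaries and Notation}\label{sec:prelim}

The \emph{nonnegative rank} $\rank_+M$ of a nonnegative matrix $M$ is the least number of nonnegative rank-one matrices with sum $M$. It is subadditive under sums, and under partitions of the rows or columns.

Let $S$ be the unit sphere in $\RR^d$, and let $h_P(u)=\max_{x\in P}\ip ux$ be the support function of a $d$-dimensional polytope $P$. For a finite set $U\su S$, let
\[
Q_U=\{x\in\RR^d:\ip ux\le h_P(u)\text{ for all }u\in U\}\supseteq P.
\]
For a finite set $W\su Q_U$, let $M[W,U]$ be the nonnegative matrix with entries $h_P(u)-\ip uw$, for $w\in W$ and $u\in U$. If $W'\su\conv W$, then $\rank_+M[W',U]\le\rank_+M[W,U]$. We rely on the following theorem of Yannakakis~\cite{Yan}.

\begin{thm}
If $V$ is the vertex set of $P$ and $U$ is its set of outer unit facet normals, then $\xc(P)=\rank_+M[V,U]$.
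\end{thm}

We also use standard properties of a smooth convex body $K$ (see \cite[Sections~2.5 and~3.2]{Sch}). Its support function $h_K$ is $C^2$ away from the origin, and its Hessian at $\xi\in S$ is positive definite on $\xi^\perp$. The boundary point with outer normal $\xi$ is $z(\xi)=\nabla h_K(\xi)$, and $z:S\to\partial K$ is a $C^1$ diffeomorphism. At each boundary point, $K$ lies between two tangent balls of fixed radii. Hence a cap of $K$ of small depth $t$ has diameter $O(\sqrt t)$ and volume $\Theta(t^{(d+1)/2})$. For $u,\xi\in S$ we write
\[
g(u,\xi)=h_K(u)-\ip u{z(\xi)}.
\]

\subsection{Notation}

Throughout, $p=d-1$, and $1\pm\eta$ stands for a number in $[1-\eta,1+\eta]$. Distances on $S$ are geodesic and are denoted by $\rho$. We write $B(c,r)\su S$ for the open cap with centre $c$ and radius $r$, and $E^{+r}=\bigcup_{c\in E}B(c,r)$. Since $(\sin t)/t$ decreases on $(0,\pi]$,
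\begin{equation}\label{eq:caps}
\operatorname{area}B(c,r)\ge(r/R)^p\operatorname{area}B(c,R)\qquad\text{for }0<r\le R.
\end{equation}
Implicit constants may depend on $d$ and $K$ in statements where these are fixed, and are otherwise absolute.

\section{Proof outlines}\label{sec:outline}

\subsection{Where the constant comes from}

Suppose that the vertices of $P$ are divided into $N$ classes and that the directions are covered by $k$ simplicial cones. Suppose also that, for each class and each cone, a single vertex of the class is optimal in all directions of the cone. We will see that then $\xc(P)\le N+dk$. If every class has a different optimal vertex in every cone, then $Nk=n$, and the choice $N=dk$ gives $2\sqrt{dn}$. The underlying device, of labelling the vertices and subtracting one row vector per label from the slack matrix, is due to Shitov~\cite{Sh1} and was developed in higher dimensions in~\cite{KSZ}. The latter argument uses a label only in regions that are far apart, and so has to be repeated many times. We cannot afford to repeat it even once.

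Near a given direction, $g$ looks like the squared Euclidean distance on $\RR^p$, so the optimal vertex of a class is roughly the nearest one. We therefore want many different point sets with the same Voronoi diagram, whose cells are simplices. Affine reflection groups provide exactly this: the Voronoi cells of the orbit of \emph{any} point inside a chamber are the chambers. We will divide most of the vertices into approximate orbits. Reflections were used by Ben-Tal and Nemirovski~\cite{BN} and by Kaibel and Pashkovich~\cite{KP} to construct extensions of symmetric polytopes. Our polytopes have no symmetries, and the reflections serve only to choose the labels.

Three things remain. Vertices near a mirror are handled by auxiliary tilings by boxes, of small total cost. Directions near a mirror are well separated from the vertices under consideration, and this makes them cheap. Lastly, the Euclidean picture is only local, so we cut the sphere into patches and share the labels between patches.

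\subsection{Organisation of the paper}

Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:basic} collects geometric and probabilistic lemmas, and Section~\ref{sec:cones} contains the bounds on nonnegative rank. We prove Theorems~\ref{thm:smooth} and~\ref{thm:sphere} in Section~\ref{sec:upper}, using tilings whose construction is postponed to Section~\ref{sec:patterns}. Theorem~\ref{thm:cube} is proved in Section~\ref{sec:cube}.

\section{Lower-bounding the extension complexity}\label{sec:lower}

For completeness we give a version of the argument of~\cite{FRT,Pad} that covers all our models.

\begin{lem}\label{lem:lower}
If $r$ of the vertex coordinates of a polytope $P\su\RR^d$ are algebraically independent over $\mathbb Q$, then $\xc(P)\ge2\sqrt r-d-1$.
\end{lem}

\begin{proof}
Let $P$ be an affine image of a $D$-dimensional polytope $Q$ with $k$ facets. Use the slacks of $D$ facets with linearly independent normals as coordinates. Then $Q\su\RR^D$ is defined by $y\ge0$ and $k-D$ further inequalities. These inequalities and the affine map have $(k-D+d)(D+1)\le(k+d+1)^2/4$ coefficients in total. The vertices of $Q$, and hence those of $P$, have coordinates in the field generated by these coefficients. So $r\le(k+d+1)^2/4$.
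\end{proof}

Almost surely we can take $r=df_0$ in Theorems~\ref{thm:smooth} and~\ref{thm:cube}, and $r=(d-1)n$ in Theorem~\ref{thm:sphere}. In Theorem~\ref{thm:cube}, we have $\E f_0=\Theta(\log^{d-1}m)$ by~\cite{BB} and $\operatorname{Var}f_0=O(\log^{d-1}m)$ by~\cite{BR}, so a.a.s.\ $f_0=\Theta(\log^{d-1}m)$. It remains to prove the upper bounds.

\section{Basic lemmas for the upper bound}\label{sec:basic}

In Sections~\ref{sec:basic}--\ref{sec:patterns}, the parameters $\eta$ and $\tau$ always satisfy $0<\tau\le\eta\le1/(100d)$ and $1/\eta\in\ZZ$.

\subsection{Charts and patches}

\begin{defn}
Let $K$ be a smooth convex body and $\mu$ a probability measure on $S$. The pair $(K,\mu)$ is \emph{$(\eta,\tau)$-regular} if
\begin{itemize}
\item[(R1)] $\tau\rho(u,\xi)^2\le g(u,\xi)\le\tau^{-1}\rho(u,\xi)^2$ for all $u,\xi\in S$,
\end{itemize}
and for each $c\in S$ there are a linear isomorphism $L:\RR^p\to c^\perp$ and a number $\beta\in[\tau^p,\tau^{-p}]$ such that the \emph{chart} $\varphi(x)=(c+Lx)/|c+Lx|$ and the set $\Omega=\varphi^{-1}(B(c,\tau))$ satisfy:
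\begin{itemize}
\item[(R2)] $\varphi$ is $\tau^{-1}$-Lipschitz on $\RR^p$, and $\varphi^{-1}$ is $\tau^{-1}$-Lipschitz on $B(c,\tau)$;
\item[(R3)] $g(\varphi(y),\varphi(x))=(1\pm\eta^{21})|x-y|^2$ for all $x,y\in\Omega$;
\item[(R4)] $\mu(\varphi(E))=(1\pm\eta)\beta\Vol E$ for all Borel sets $E\su\Omega$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:regular}
The unit ball with the uniform measure on $S$ is $(\eta,\eta^{11})$-regular. If $K$ is any smooth body and $\mu$ has a positive continuous density, then for every $\eta$ the pair $(K,\mu)$ is $(\eta,\tau)$-regular for some $\tau$.
\end{lem}

\begin{proof}
For the ball, $g=1-\cos\rho$, which gives (R1). Let $L$ be $\sqrt2$ times an isometry. The map $\varphi$ is $\sqrt2$-Lipschitz, and on $\Omega$ the singular values of its derivative lie between $\sqrt2(1-\tau^2)$ and $\sqrt2$. Since $\Omega$ and $B(c,\tau)$ are convex, we obtain (R2), and $g(\varphi(y),\varphi(x))=(1\pm3\tau^2)|x-y|^2$, which implies (R3) for $\tau=\eta^{11}$. We also obtain (R4) with $\beta=2^{p/2}/\operatorname{area}S$. This $\beta$ is in the required range because $(2/\sqrt p)^p\le\operatorname{area}S\le34$.

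In general, choose $L$ so that $H(y)=h_K(c+Ly)$ has Hessian $2I$ at $0$. The norms of $L$ and $L^{-1}$ are bounded uniformly in $c$. By the homogeneity of $h_K$,
\[
|c+Ly|\,g(\varphi(y),\varphi(x))=H(y)-H(x)-\ip{\nabla H(x)}{y-x}.
\]
Taylor's theorem and uniform continuity now give (R2)--(R4) for all small $\tau$, where $\beta$ is $|\det L|$ times the density of $\mu$ at $c$. In particular $g=\Theta(\rho^2)$ near the diagonal of $S\times S$. As $g$ is continuous and positive off the diagonal, (R1) also holds for small $\tau$.
\end{proof}

The next lemma uses the familiar technique of carving a metric space by random balls (compare \cite{LS,CKR}).

\begin{lem}\label{lem:patches}
Let $(K,\mu)$ be $(\eta,\tau)$-regular and let $r=\tau^4$. Then $S$ can be partitioned into finitely many \emph{patches}, arranged in \emph{layers} $t=0,\dots,4p$, such that:
\begin{itemize}
\item[(a)] for each patch $A$, the set $A^{+r}$ is contained in a cap of radius $\tau$;
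\item[(b)] the sets $A^{+r}$, for $A$ in layer $t$, are disjoint and have total $\mu$-measure at most $\tau^{2t}$.
\end{itemize}
\end{lem}

\begin{proof}
In each round $t=0,1,\dots$, independently choose an infinite sequence of independent uniformly random centres in $S$. Almost surely every sequence is dense. Say that $\xi$ is \emph{$s$-padded} in a round if the first centre in $B(\xi,\tau+s)$ lies in $B(\xi,\tau-s)$. Put $\xi$ in layer $t$ if $t$ is the first round in which it is $r$-padded, and divide each layer into patches according to the centre in question. If the patch $A$ has centre $c$, then $c$ is the first centre in $B(\xi',\tau)$ for every $\xi'\in A^{+r}$. This gives (a) and the disjointness in (b).

By \eqref{eq:caps}, a given point fails to be $2r$-padded in a given round with probability at most $1-\big(\frac{\tau-2r}{\tau+2r}\big)^p\le4p\tau^3\le\tau^2/4$. Let $E_t$ be the set of points that are not $2r$-padded in any round before round $t$. Then $\E\mu(E_t)\le(\tau^2/4)^t$. By Markov's inequality and a union bound over $t\ge1$, we can fix an outcome with $\mu(E_t)\le\tau^{2t}$ for all $t$.

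If some point of $B(\xi,r)$ is $2r$-padded, then $\xi$ is $r$-padded. So if $\xi$ is not $r$-padded before round $t$, then $B(\xi,r)\su E_t$. This completes (b). Finally, $B(\xi,r)$ contains the image of a cube of side $\tau^6$ under the chart at $\xi$, so $\mu(B(\xi,r))\ge\tau^{8p}$ by (R4). Hence every point lies in a layer $t\le4p$, and each layer has finitely many patches.
\end{proof}

\subsection{Random polytopes}

We need only two properties of our random polytopes.

\begin{defn}
Given $K$, $\mu$ and a real number $n\ge1$, let $\delta=n^{-3/(4p)}$. A $d$-dimensional polytope $P\su K$ is \emph{$(n,\eta)$-distributed} if:
\begin{itemize}
\item[(D1)] $h_P\ge h_K-\delta^2$ on $S$ (equivalently, each point of $K$ is within $\delta^2$ of $P$);
\item[(D2)] each vertex $v$ has a direction $\xi_v\in S$ with $|v-z(\xi_v)|\le\delta^2$, in such a way that for every $E\su S$, at most $(1+\eta)n\mu(E^{+\delta})$ vertices have $\xi_v\in E$.
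\end{itemize}
\end{defn}

Let $\mathcal R$ be the Voronoi partition of $S$ given by a maximal $(\delta/2)$-separated set. Each part contains a cap of radius $\delta/4$, and any two of its points are less than $\delta$ apart. For the inequality in (D2), it therefore suffices that each $R\in\mathcal R$ contains at most $(1+\eta)n\mu(R)$ of the $\xi_v$. Write $\eta_n=1/\lfloor n^{1/(880p)}\rfloor$.

\begin{lem}\label{lem:sphere}
In the setting of Theorem~\ref{thm:sphere}, $P$ is a.a.s.\ $(n,\eta_n)$-distributed with respect to the unit ball and the uniform measure.
\end{lem}

\begin{proof}
Take $\xi_v=v$. By \eqref{eq:caps}, each $R\in\mathcal R$ has $n\mu(R)\ge n(\delta/4\pi)^p=n^{1/4-o(1)}$. Since $\eta_n\ge n^{-1/880}$, Chernoff's inequality shows that a.a.s.\ each $R$ contains $(1\pm\eta_n)n\mu(R)$ of the points. This gives (D2). It also gives $h_P\ge\cos\delta\ge1-\delta^2$.
\end{proof}

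\begin{lem}\label{lem:body}
In the setting of Theorem~\ref{thm:smooth}, there are a probability measure $\mu$ with positive continuous density and deterministic numbers $n=(c_K+o(1))m^{p/(d+1)}$, with $c_K>0$, such that the following holds. For each fixed $\eta$, a.a.s.\ $P$ is $(n,\eta)$-distributed and $f_0=(1+O(n^{-1/12}))n$. If $K$ is the unit ball, then $\mu$ is uniform and we may take $\eta=\eta_n$.
\end{lem}

The proof rescales $K$ to a paraboloid, a standard approach to random polytopes (see for example~\cite{CY}).

\begin{proof}
Replace the sample by a Poisson process in $K$ of intensity $\nu=m/\Vol K$. We prove the conclusions with probability $1-m^{-\omega(1)}$. This suffices, as the process has exactly $m$ points with probability $\Omega(m^{-1/2})$.

Let $s=\nu^{-1/(d+1)}$ and $\sigma=s^2\log^2m$. Each point of $K$ within $\sigma$ of the boundary is uniquely of the form $z(\xi)-t\xi$ with $0\le t\le\sigma$, and we call $\xi$ its direction. This parametrisation has Jacobian $(1+O(\sigma))J(\xi)$, with $J$ positive and continuous. For a Borel set $E\su S$, let $Y(E)$ be the number of vertices of $P$ within $\sigma$ of the boundary that have direction in $E$.

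\emph{Expectation.} By the Mecke formula,
\[
\E Y(E)=(1+O(\sigma))\,\nu s^2\int_EJ(\xi)I_m(\xi)\,d\xi,\qquad
I_m(\xi)=\int_0^{\log^2m}\Pr[z(\xi)-s^2t\xi\notin P]\,dt.
\]
We claim that there is a positive finite function $I$ such that $I_m(\xi_m)\to I(\xi)$ whenever $\xi_m\to\xi$. Identify the spaces $\xi_m^\perp$ with $\RR^p$ by a convergent sequence of orthonormal bases, and give the point $z(\xi_m)+sy-s^2w\xi_m$ the coordinates $(y,w)\in\RR^p\times\RR$. In these coordinates the process has intensity $1$, and $K$ becomes a body $K_m\su\{w\ge b|y|^2\}$, for a constant $b>0$. On bounded sets, $K_m$ converges in measure to a solid paraboloid $\Pi$ determined by $\xi$.

For a small constant $a>0$ and for $0<W\le\log^2m$, the $2^d$ boxes given by
\[
\pm y_i\in[a\sqrt W,2a\sqrt W]\quad(1\le i\le p),\qquad\pm(w-W)\in[0,W/2]
\]
lie in both $K_m$ and $\Pi$. Let $G_W$ be the event that they all contain sample points. It fails with probability at most $2^d\exp(-\Omega(W^{(d+1)/2}))$. When it holds, these points have the cube $[-a\sqrt W,a\sqrt W]^p\times\{W\}$ in their convex hull. Taking $W=t$ gives an integrable bound, independent of $m$, for the integrand of $I_m$.

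Now fix $t$ and $W>2t$. If $C$ is a large constant, then the segment from $(0,t)$ to any point of $\{w\ge b|y|^2\}$ with $w>CW$ meets the above cube. So, on $G_W$, an affine function that vanishes at $(0,t)$ and is positive on the sample points with $w\le CW$ is positive on all sample points. Thus on $G_W$ the points with $w\le CW$ decide whether $(0,t)\in P$. The same holds for a Poisson process of intensity $1$ in $\Pi$, whose convex hull we call $P_\infty$. The two processes can be coupled to agree on $\{w\le CW\}$ with probability $1-o(1)$. Letting $m\to\infty$ and then $W\to\infty$, we get $\Pr[(0,t)\notin P]\to\Pr[(0,t)\notin P_\infty]$. The limit is positive, since $\Pi\cap\{w\le t\}$ is empty of points with positive probability. The claim follows by dominated convergence.

Since $S$ is compact, the claim implies that $I$ is continuous and that $I_m\to I$ uniformly. Let $\mu$ have density proportional to $JI$, and let $n=\E Y(S)$. Then $n$ has the stated asymptotics, and $\E Y(E)=(1+o(1))n\mu(E)$ uniformly in $E$. For the ball, symmetry shows that $\mu$ is uniform and $\E Y(E)=n\mu(E)$.

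\emph{Concentration.} A cap of $K$ of depth $\sigma/2$ is empty with probability $\exp(-\Omega(\log^{d+1}m))$. A union bound over a $\sigma^2$-net of directions shows that $h_P\ge h_K-\sigma$ on $S$ with probability $1-m^{-\omega(1)}$. On this event every vertex is within $\sigma$ of the boundary. As $\sigma=o(\delta^2)$, we obtain (D1) and the first part of (D2).

Call a sample point $x$ \emph{exposed} if, for some $u\in S$, it is the unique maximiser of $\ip u\cdot$ in the sample and $\ip ux\ge h_K(u)-\sigma$. On the above event, the exposed points are exactly the vertices. Whether $x$ is exposed depends only on the sample within distance $O(\sqrt\sigma)$ of $x$.

Fix $R\in\mathcal R$. A grid of side $\sqrt\sigma$ in $\RR^d$ cuts $R$ into $O((\delta/\sqrt\sigma)^p)=O(n^{1/4})$ pieces. For each piece, count the exposed points with direction in that piece, and truncate the count at $\log^{d+2}m$. Before truncation it is at most a Poisson variable with mean $O(\log^{d+1}m)$. So the truncated counts sum to $Y(R)$ with probability $1-m^{-\omega(1)}$, and by Cauchy--Schwarz their sum has mean $\E Y(R)+o(1)$. They can be split into $O(1)$ families of independent variables. Hoeffding's inequality gives $|Y(R)-\E Y(R)|\le n^{1/6}$ with probability $1-m^{-\omega(1)}$. Since $\E Y(R)=\Omega(n\delta^p)=\Omega(n^{1/4})$, a union bound gives $Y(R)=(1+O(n^{-1/12}))\E Y(R)$ for all $R\in\mathcal R$. The remaining assertions follow.
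\end{proof}

\section{The ``common cones'' argument}\label{sec:cones}

The following lemma is a form of the subtraction argument of \cite{Sh1,KSZ} in which nothing is wasted.

\begin{lem}\label{lem:cones}
Let $U\su S$ and $W=W_1\cup\dots\cup W_N\su Q_U$ be finite. Suppose that $U$ is covered by cones $C_1,\dots,C_k$, where $C_j$ is defined by $q_j$ homogeneous linear inequalities. Suppose that for all $i,j$ there is a \emph{leader} $w_{ij}\in Q_U$ such that
\[
\ip u{w_{ij}}\ge\ip uw\qquad\text{for all }u\in C_j\text{ and }w\in W_i.
\]
Then $\rank_+M[W,U]\le N+q_1+\dots+q_k$.
\end{lem}

\begin{proof}
Choose $i=i(w)$ with $w\in W_i$, and $j=j(u)$ with $u\in C_j$. Then
\[
h_P(u)-\ip uw=\big(h_P(u)-\ip u{w_{ij}}\big)+\ip u{w_{ij}-w}.
\]
The first term is a nonnegative matrix with at most $N$ distinct rows. By Farkas' lemma, $\ip\cdot{w_{ij}-w}$ is a nonnegative combination of the $q_j$ linear forms defining $C_j$. So on the columns with $j(u)=j$, the second term has nonnegative rank at most $q_j$.
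\end{proof}

For the rest of this section, let $(K,\mu)$ be $(\eta,\tau)$-regular and let $P$ be $(n,\eta)$-distributed, with $n\ge\tau^{-80p}$. Note that $\delta\le\tau^{60}$. Using (D1), fix for each $\xi\in S$ a point $w(\xi)\in P$ within $\delta^2$ of $z(\xi)$. Say that a point is \emph{attached} to $\xi$ if it is within $2\delta^2/\tau$ of $z(\xi)$.

\begin{fact}\label{fact:compare}
Let $w$ and $w'$ be attached to $\xi$ and $\xi'$, and let $s\ge\delta$. If $\rho(u,\xi)\le s$ and $\rho(u,\xi')\ge3s/\tau$, then $\ip uw\ge\ip u{w'}$.
\end{fact}

\begin{proof}
By (R1), $\ip u{w-w'}\ge g(u,\xi')-g(u,\xi)-4\delta^2/\tau\ge(9-1-4)s^2/\tau$.
\end{proof}

We deduce that separated sets of vertices and directions cost much less than $\sqrt n$.

\begin{lem}\label{lem:separated}
Let $V'$ be a set of vertices of $P$, and let $U'\su S$ be finite. If $\rho(u,\xi_v)\ge8\delta/\tau$ for all $u\in U'$ and $v\in V'$, then $\rank_+M[V',U']\le\tau^{-4p}n^{3/8}$.
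\end{lem}

\begin{proof}
Let $\Xi$ be a maximal $\delta$-separated subset of $S$. Call $\xi\in\Xi$ \emph{near} if $\rho(\xi,\xi_v)\le4\delta/\tau$ for some $v\in V'$. Put $w_\xi=z(\xi)+(2\delta^2/\tau)\xi$ if $\xi$ is near, and $w_\xi=w(\xi)$ otherwise. In both cases $w_\xi$ is attached to $\xi$. Let $W=\{w_\xi:\xi\in\Xi\}$.

First, $W\su Q_{U'}$. Indeed, if $\xi$ is near and $u\in U'$, then $\rho(u,\xi)\ge4\delta/\tau$, so $\ip u{w_\xi}\le\ip u{w(u)}\le h_P(u)$ by Fact~\ref{fact:compare}. The other points of $W$ lie in $P$.

Second, $V'\su\conv W$. Given $v\in V'$ and any $u\in S$, choose $\xi\in\Xi$ with $\rho(u,\xi)\le\delta$. If $\xi$ is near, then
\[
\ip u{w_\xi}\ge h_K(u)-\delta^2/\tau+(2\delta^2/\tau)\cos\delta\ge h_K(u)\ge\ip uv.
\]
Otherwise $\rho(u,\xi_v)\ge3\delta/\tau$, and $\ip u{w_\xi}\ge\ip uv$ by Fact~\ref{fact:compare}.

It now suffices to bound $\rank_+M[W,U']$, for which we use Lemma~\ref{lem:cones}. Let $s=\sqrt\delta/\tau$. Greedily divide $\Xi$ into classes, each of which is $(20s/\tau^2)$-separated. By \eqref{eq:caps}, at most $(60/\tau^3)^p\delta^{-p/2}$ classes are needed. For each $c$ in a maximal $\sqrt\delta$-separated subset of $S$, take the cone defined by the $2p$ inequalities $\pm\ip u{e_i}\le2\sqrt\delta\,\ip uc$, where $e_1,\dots,e_p$ is an orthonormal basis of $c^\perp$. There are at most $(2\pi)^p\delta^{-p/2}$ cones, they cover $S$, and the unit vectors in the cone at $c$ are within $2\sqrt{p\delta}\le s$ of $c$.

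Consider a class and the cone at $c$. If the class has a member $\xi$ within $4s/\tau$ of $c$, then every unit vector in the cone is within $5s/\tau$ of $\xi$ and at least $15s/\tau^2$ from the other members. So $w_\xi$ is a leader, by Fact~\ref{fact:compare}. Otherwise, every unit vector in the cone is at least $3s/\tau$ from all members, and $w(c)$ is a leader. Hence
\[
\rank_+M[W,U']\le\big((60/\tau^3)^p+2p(2\pi)^p\big)\delta^{-p/2}\le\tau^{-4p}n^{3/8}.\qedhere
\]
\end{proof}

\section{Upper-bounding the extension complexity in smooth bodies}\label{sec:upper}

\begin{thm}\label{thm:det}
There is an absolute constant $C_0$ such that the following holds for all $d\ge2$. If $(K,\mu)$ is $(\eta,\tau)$-regular, $n\ge\tau^{-80p}$, and $P$ is $(n,\eta)$-distributed, then
\[
\xc(P)\le(2+C_0d^2\eta)\sqrt{dn}.
\]
\end{thm}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:smooth} and~\ref{thm:sphere}]
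For a general smooth body, combine Theorem~\ref{thm:det} with Lemmas~\ref{lem:regular} and~\ref{lem:body}, for arbitrarily small fixed $\eta$.

For the ball and the sphere, use Lemmas~\ref{lem:regular}, \ref{lem:sphere} and~\ref{lem:body} with $\eta=\eta_n$ and $\tau=\eta_n^{11}$, so that $\tau^{-80p}\le n$. Our assumption on $d$ gives $n^{1/(2000d)}\ge\log^5n$, and $\eta_n\le2n^{-1/(880d)}$. Therefore $d^2\eta_n=o(n^{-1/(2000d)})$, and in particular $\eta_n\le1/(100d)$ for large $n$. For the ball, the relative error $O(n^{-1/12})$ in replacing $n$ by $f_0$ is smaller still.
\end{proof}

\subsection{Reflection patterns}

Consider a locally finite family of hyperplanes in $\RR^p$, called \emph{mirrors}, which is preserved by reflection in each of its members. The \emph{chambers} are the closures of the components of the complement. The group $\Gamma$ generated by the reflections acts simply transitively on the chambers \cite[Chapter~V, \S3]{Bou}.

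\begin{defn}
A \emph{pattern} consists of such a group $\Gamma$, a chamber $C$ of diameter at most $\eta^{-2}$, and a nonempty \emph{core} $X\su C$ at distance at least $2\eta^3$ from $\partial C$. The core must be a union of rectangular boxes with disjoint interiors, called \emph{pixels}, whose side lengths lie in $[\eta^{10},2\eta^{10}]$. We write $q(C)$ for the number of facets of $C$, and $C^-$ for the set of points of $C$ at distance at least $\eta^3$ from $\partial C$.
\end{defn}

Each pixel has diameter at most $\eta^9$, and $C^-$ is a $p$-dimensional polytope defined by $q(C)$ inequalities.

\begin{lem}\label{lem:reflect}
In any pattern, if $x,y\in C^-$ and $\gamma\in\Gamma$ is not the identity, then $|\gamma x-y|\ge|x-y|+\eta^8$.
\end{lem}

\begin{proof}
Any point $x'\ne x$ in the orbit of $x$ lies outside $C$, so some mirror separates it from $y$. Both $x'$ and $y$ are at distance at least $\eta^3$ from this mirror, so reflecting $x'$ in it decreases $|x'-y|^2$ by at least $4\eta^6$. This can be repeated only finitely often, and the process ends at $x$. Since $|x-y|\le\eta^{-2}$, we get $|\gamma x-y|^2\ge|x-y|^2+4\eta^6\ge(|x-y|+\eta^8)^2$.
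\end{proof}

The next lemma, proved in Section~\ref{sec:patterns}, says that all of $\RR^p$ can be covered at nearly the price of a single tiling by simplices.

\begin{lem}\label{lem:patterns}
There is a family of at most $4^p$ patterns $(\Gamma,C,X)$ such that the sets $\Gamma X$ cover $\RR^p$ and, summing over the family,
\[
\sum p!\Vol X\le1+4p^2\eta,\qquad\sum\frac{q(C)}{p!\Vol C}\le d(1+4p^2\eta).
\]
\end{lem}

\subsection{Proof of Theorem~\ref{thm:det}}

Let $V$ and $U$ be the sets of vertices and outer unit facet normals of $P$. Put $\lambda=n^{-1/(2p)}$, so that
\[
\lambda\le\tau^{40},\qquad\delta=\lambda^{3/2}\le\tau^{20}\lambda.
\]
Take the patches of Lemma~\ref{lem:patches}, with $r=\tau^4$. For a patch $A$ in layer $t$, choose $c$ with $A^{+r}\su B(c,\tau)$, and let $\varphi$ and $\beta$ belong to $c$. Define a scale $\ell_A$ and a rescaled chart $\psi_A$ by
\begin{equation}\label{eq:scale}
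n\beta\ell_A^p=p!\,\tau^t\sqrt{dn},\qquad\psi_A(x)=\varphi(\ell_Ax).
\end{equation}
Since $t\le4p$ and $1\le(p!\sqrt d)^{1/p}\le\tau^{-1}$, we have $\tau^5\lambda\le\ell_A\le\tau^{-2}\lambda$. By (R2),
\begin{equation}\label{eq:lip}
\psi_A\text{ is }\tau^{-3}\lambda\text{-Lipschitz on }\RR^p,\qquad\psi_A^{-1}\text{ is }\tau^{-6}\lambda^{-1}\text{-Lipschitz on }A^{+r}.
\end{equation}

Assign to each vertex $v$ the patch $A$ containing $\xi_v$, and one pattern from Lemma~\ref{lem:patterns} with $\psi_A^{-1}(\xi_v)\in\Gamma X$.

\begin{claim}\label{claim:main}
Let $V'$ be the set of vertices assigned to a given pattern $(\Gamma,C,X)$ and to any patch in layer $t$. Then
\[
\rank_+M[V',U]\le\tau^t\sqrt{dn}\left((1+\eta)^3\,p!\Vol X+\frac{q(C)}{(1-\eta)\,d\,p!\Vol C}\right)+\tau^{-4p}n^{3/8}.
\]
\end{claim}

The theorem follows by summing over layers and patterns. Indeed, $\sum_t\tau^t\le1+2\eta$, so by Lemma~\ref{lem:patterns} the main terms add up to at most $(2+O(d^2\eta))\sqrt{dn}$. The other terms add up to at most $(4p+1)4^p\tau^{-4p}n^{3/8}\le\tau^{-5p}n^{3/8}\le\eta\sqrt n$, since $n^{1/8}\ge\tau^{-10p}$.

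\begin{proof}[Proof of Claim~\ref{claim:main}]
\emph{Cells and cones.} A \emph{cell} is a pair $(A,\gamma)$, with $A$ a patch in layer $t$ and $\gamma\in\Gamma$, such that $\psi_A(\gamma C)$ meets $A$. By \eqref{eq:lip}, the set $\psi_A(\gamma C)$ has diameter at most $s=\tau^{-5}\lambda$. Since $s+\delta<r$, its $\delta$-neighbourhood lies in $A^{+r}$, where (R3), (R4) and \eqref{eq:lip} apply.

The sets $\psi_A(\gamma C)$ of distinct cells overlap in measure zero, and their total measure is at most $\tau^{2t}$. By (R4) and \eqref{eq:scale}, each has measure at least $(1-\eta)\tau^t\sqrt{d/n}\;p!\Vol C$. So the number $k$ of cells satisfies
\begin{equation}\label{eq:k}
k\le\frac{\tau^t\sqrt{dn}}{(1-\eta)\,d\,p!\Vol C}.
\end{equation}
To each cell associate the cone generated by $\psi_A(\gamma C^-)$. It is the cone over an affine copy of $C^-$ in the hyperplane $c+c^\perp$, so it is defined by $q(C)$ homogeneous inequalities. Let $U_1$ be the set of directions in $U$ that lie in one of these cones, and let $U_2=U\setminus U_1$.

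\emph{Labels.} Each $v\in V'$ has a unique cell $(A,\gamma)$ with $\xi_v\in A\cap\psi_A(\gamma X)$. Assign to $v$ one pixel $Z$ of $X$ with $\xi_v\in\psi_A(\gamma Z)$. By \eqref{eq:lip}, the preimage under $\psi_A$ of $\psi_A(\gamma Z)^{+\delta}$ lies within $\tau^{14}\le\eta^{12}$ of $\gamma Z$. Its volume is therefore at most $(1+2\eta^2)^p\Vol Z\le(1+\eta)\Vol Z$. By (D2), (R4) and \eqref{eq:scale}, the number of vertices with a given cell and with pixel $Z$ is at most
\[
N_Z=\big\lfloor(1+\eta)^3\tau^t\sqrt{dn}\;p!\Vol Z\big\rfloor.
\]
Give these vertices distinct labels $(Z,i)$ with $1\le i\le N_Z$. The same labels are used in every cell of every patch in the layer, so the total number of labels is
\begin{equation}\label{eq:N}
N=\sum_ZN_Z\le(1+\eta)^3\tau^t\sqrt{dn}\;p!\Vol X.
\end{equation}

\emph{Leaders.} Fix a label $(Z,i)$ and a cell $(A,\gamma)$. Let $w$ be the vertex with this label and cell, if there is one. Otherwise, let $w=w(\xi)$ for any $\xi\in\psi_A(\gamma Z)$. In both cases $w\in P$ is within $\delta^2$ of $z(\psi_A(\gamma x))$ for some $x\in Z$. We show that $w$ is a leader. Let $u=\psi_A(\gamma y)$ with $y\in C^-$, and let $v$ have label $(Z,i)$ and cell $(A',\gamma')\ne(A,\gamma)$.

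If $A'\ne A$, then $u\notin(A')^{+r}$ by Lemma~\ref{lem:patches}(b). So $\rho(u,\xi_v)\ge r\ge3s/\tau$, while $\rho(u,\psi_A(\gamma x))\le s$. Fact~\ref{fact:compare} gives $\ip uw\ge\ip uv$.

If $A'=A$, then $\gamma'\ne\gamma$ and $\xi_v=\psi_A(\gamma'x')$ for some $x'\in Z$. By Lemma~\ref{lem:reflect} and $|x-x'|\le\eta^9$,
\[
|\gamma'x'-\gamma y|\ge|x'-y|+\eta^8\ge|x-y|+\eta^8/2.
\]
Using (R3) and $|x-y|\le\eta^{-2}$, we conclude that
\begin{align*}
\ip u{w-v}&\ge g(u,\xi_v)-g(u,\psi_A(\gamma x))-2\delta^2\\
&\ge\ell_A^2\Big((1-\eta^{21})\big(|x-y|^2+\eta^{16}/4\big)-(1+\eta^{21})|x-y|^2\Big)-2\delta^2\\
&\ge\eta^{17}\ell_A^2-2\delta^2\ge(\tau^{27}-2\tau^{40})\lambda^2>0.
\end{align*}
Thus Lemma~\ref{lem:cones} gives $\rank_+M[V',U_1]\le N+q(C)k$. By \eqref{eq:k} and \eqref{eq:N}, this is at most the main term in the claim.

\emph{The remaining directions.} Let $v\in V'$ have cell $(A,\gamma)$, and suppose that $\rho(u,\xi_v)<\tau^9\lambda$. Then $u\in A^{+r}$, and by \eqref{eq:lip} the point $\psi_A^{-1}(u)$ is within $\tau^3\le\eta^3$ of $\gamma X$. So it lies in $\gamma C^-$, and $u\notin U_2$. Hence $\rho(u,\xi_v)\ge\tau^9\lambda\ge8\delta/\tau$ for all $u\in U_2$ and $v\in V'$. Lemma~\ref{lem:separated} gives $\rank_+M[V',U_2]\le\tau^{-4p}n^{3/8}$, which finishes the proof.
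\end{proof}

\section{Construction of the reflection patterns}\label{sec:patterns}

In this section we prove Lemma~\ref{lem:patterns}. The main pattern has the mirrors $x_i\in\ZZ$ and $x_i\pm x_j\in2\ZZ$ for $i<j$. One of its chambers is the simplex
\[
\Delta=\{x\in\RR^p:1\ge x_1\ge\dots\ge x_p\ge0\},
\]
which has $d$ facets, volume $1/p!$ and diameter $\sqrt p$. As pixels, take those cubes of the grid $\eta^{10}\ZZ^p$ that contain a point of $\Delta$ at distance at least $\eta^2$ from $\partial\Delta$. There are such points, for example $x_i=1-i/d$. The core is at distance at least $\eta^2-\eta^9\ge2\eta^3$ from $\partial\Delta$. This pattern contributes at most $1$ and $d$ to the two sums, and it covers every point at distance at least $\eta^2$ from all its mirrors.

The mirrors form $p^2$ parallel classes. Fix one class, and choose orthonormal coordinates in which it is given by $x_1\in a\ZZ$, where $a\in\{1,\sqrt2\}$. We will cover the points within $\eta^2$ of these mirrors using products of two one-dimensional configurations:
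\begin{itemize}
\item the \emph{short} one has mirrors $\ZZ$, chamber $[0,1]$ and core $[\eta^2,1-\eta^2]$;
\item the \emph{long} one has mirrors $\frac12+\eta^{-1}\ZZ$ and chamber $[\frac12,\frac12+\eta^{-1}]$, and its core consists of the points of this chamber within $\eta^2$ of $\ZZ$.
\end{itemize}
The long core has total length $2\eta$. Reflections in the long mirrors preserve $\ZZ$, so the images of the long core cover all points within $\eta^2$ of $\ZZ$. The images of the short core cover the rest of $\RR$.

For each set $J$ with $1\in J\su\{1,\dots,p\}$, take the product of long configurations in the coordinates in $J$ and short ones in the other coordinates. Stretch the first coordinate by $a$ and the others by $b$, where $ab^{p-1}=1/p!$. (If $p=1$, then $a=1$ and we put $b=1$.) Since $p!\le p^{p-1}$, we have $1/(2p)\le b\le1$.

The resulting chamber $C$ has diameter at most $\sqrt{2p}/\eta\le\eta^{-2}$. The core $X$ is at distance at least $\eta^2/(2p)\ge2\eta^3$ from $\partial C$. It is a disjoint union of boxes with all sides at least $\eta^2/p$, so it can be cut into pixels. We therefore have a pattern, with
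\[
q(C)=2p,\qquad p!\Vol C=\eta^{-|J|},\qquad p!\Vol X\le(2\eta)^{|J|}.
\]
As $J$ varies, these patterns cover every point whose first coordinate is within $a\eta^2$ of $a\ZZ$. Their contributions to the two sums are at most
\[
2\eta(1+2\eta)^{p-1}\le4\eta\qquad\text{and}\qquad2p\eta(1+\eta)^{p-1}\le4d\eta.
\]
Summing over the $p^2$ classes gives the required inequalities. The number of patterns is $1+p^22^{p-1}\le4^p$.\qed

\section{Upper-bounding the extension complexity in simple polytopes}\label{sec:cube}

We now prove the upper bound in Theorem~\ref{thm:cube}. The normal cones at the vertices of $K$ cover $\RR^d$, so it suffices to treat the set $U$ of facet normals of $P$ lying in one of them. As $K$ is simple, after an affine map we may assume that the vertex is $0$ and that $[0,c]^d\su K\su[0,1]^d$ for a constant $c>0$. Then $-U\su\RR_{\ge0}^d$.

Let $W$ be the set of sample points that are minimal in the coordinatewise order. For each $v$ in the vertex set $V$ of $P$ there is $w\in W$ with $w\le v$, and the rows of $v$ and $w$ differ by $\ip{-u}{v-w}$. Hence $\rank_+M[V,U]\le\rank_+M[W,U]+d$. Put
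\[
L=\log m,\qquad s=\sqrt L,\qquad\ell=(\log L)^2.
\]
Our goal is to show that a.a.s.\ $\rank_+M[W,U]=O(s^p)$. For $x\in(0,1]^d$, let $a(x)=(-\log x_i)_{i=1}^d$ and $H(x)=\sum_ia_i(x)-L$.

\begin{lem}\label{lem:cube}
A.a.s.\ the following hold.
\begin{itemize}
\item[(i)] Every sample point has $H\le\ell$.
\item[(ii)] For every $x\in(0,1]^d$ with $H(x)\le-\log\ell$, some sample point is strictly below $x$.
\item[(iii)] Every axis-parallel cube of side $s$ contains $a(w)$ for $O(s^p)$ points $w\in W$.
\end{itemize}
\end{lem}

\begin{proof}
For $t\ge1$, the set where $\sum_ia_i(x)\ge t$ has volume $O(t^pe^{-t})$. So the expected number of points violating (i) is $O(L^pe^{-\ell})=o(1)$. In (ii), the open box below $x$ contains $\prod_i(0,ce^{-\lceil a_i(x)\rceil})\su K$. There are $O(L^d)$ such boxes, and each is empty with probability $e^{-\Omega(\ell)}$.

Given (i) and (ii), $W$ lies in $R=\{x\in K:-\log\ell\le H(x)\le\ell\}$. So for (iii) it suffices to count the points that are minimal among the sample points in $R$. Since $\Vol R=o(1)$, the sample in $R$ is at total variation distance $o(1)$ from a Poisson process of intensity $m/\Vol K$, and we work with the latter.

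In the coordinates $(a_1,\dots,a_p,H)$ this process has intensity $O(e^{-H})$. The expected number of its points below $x\in R$ is at least $c^de^{-H(x)}-o(1)$. As $\int_\RR e^{-H}\exp(-c^de^{-H})\,dH<\infty$, the expected number of minimal points is $O(1)$ per unit volume in $(a_1,\dots,a_p)$. Divide the space of these $p$ coordinates into cubes of side $\ell$, and count the minimal points over each cube. Comparable points $x,x'\in R$ satisfy $\|a(x)-a(x')\|_\infty\le2\ell$, so the counts split into $O(1)$ families of independent variables. Each count is at most a Poisson variable with mean $O(\ell^d)$, so a.a.s.\ truncating at $\ell^{d+1}$ changes none of them. By Hoeffding's inequality, the truncated counts meeting a given cube of side $s$ have sum $O(s^p)$, except with probability $\exp(-\Omega(s^p/\ell^{2d+2}))=L^{-\omega(1)}$. A union bound over the $O(s^p)$ relevant cubes of a grid of side $s$ proves (iii).
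\end{proof}

Assume (i)--(iii). Let $\mathcal A$ be a set of $O((L/s)^p)=O(s^p)$ points forming an $s$-net, in the maximum norm, of the simplex $\{\alpha\in\RR_{\ge0}^d:\sum_i\alpha_i=L\}$. For $\alpha\in\mathcal A$, consider the box
\[
D_\alpha=\{u\in\RR_{\ge0}^d:u_i\le e^{\alpha_i+s}\text{ for all }i,\text{ and }u_i\ge e^{\alpha_i-s}\text{ whenever }\alpha_i>s\}.
\]
Any nonzero $u\ge0$ can be rescaled so that $\sum_i\log\max\{u_i,1\}=L$, and then it lies in some $D_\alpha$. So the cones generated by the boxes $-D_\alpha$ cover $U$. Each of these cones is defined by $O(1)$ inequalities.

\begin{claim}\label{claim:cube}
Let $u\in D_\alpha$ and $T\ge s$. If sample points $x,x'$ satisfy $\|a(x)-\alpha\|_\infty\le T$ and $\|a(x')-\alpha\|_\infty\ge4dT$, then $\ip ux\le\ip u{x'}$.
\end{claim}

\begin{proof}
We have $\ip ux\le de^{s+T}\le e^{3T}$. By (i), the numbers $\alpha_i-a_i(x')$ have sum at least $-\ell\ge-T$. One of them has absolute value at least $4dT$, so one of them is at least $4T$. For that index $\alpha_i\ge4T>s$, and so $\ip u{x'}\ge u_ix_i'\ge e^{4T-s}\ge e^{3T}$.
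\end{proof}

For each $\alpha\in\mathcal A$ there is a sample point $x_\alpha$ with $\|a(x_\alpha)-\alpha\|_\infty\le s$. Indeed, let $\alpha'$ be obtained by decreasing the largest coordinate of $\alpha$ by $\log\ell$. By (ii) some sample point has $a(x_\alpha)\ge\alpha'$, and by (i) the coordinates of $a(x_\alpha)-\alpha'$ sum to at most $2\ell$.

By (iii), we can greedily divide $W$ into $O(s^p)$ classes, within each of which the points $a(w)$ are at least $20d^2s$ apart in the maximum norm. Consider a class and the cone generated by $-D_\alpha$. If the class has a member $w$ with $\|a(w)-\alpha\|_\infty\le4ds$, then $w$ is a leader, by Claim~\ref{claim:cube} with $T=4ds$. Otherwise $x_\alpha$ is a leader, by the same claim with $T=s$. Lemma~\ref{lem:cones} now gives $\rank_+M[W,U]=O(s^p)$, and Theorem~\ref{thm:cube} follows.\qed

\section{Concluding remarks}

First, the constant for the sphere in fixed dimension remains open. For $n$ random points on a circle, Theorem~\ref{thm:sphere} places $\xc(P)/\sqrt n$ between $2-o(1)$ and $2\sqrt2+o(1)$. Our construction still works if the points are moved very slightly into the ball, and for generic perturbations it is asymptotically optimal by Lemma~\ref{lem:lower}. A better upper bound would therefore have to use the equation of the sphere exactly.

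Second, we do not know whether the constant in Theorem~\ref{thm:cube} is also $2\sqrt d$. More generally, is it true that a.a.s.\ $\xc(P)=(2+o(1))\sqrt{df_0}$ for random points in every convex body?

Finally, Theorem~\ref{thm:smooth} shows that Padrol's bound is asymptotically exact for typical polygons in a disc. It would be interesting to know whether any sequence of $n$-gons has extension complexity exceeding $(2\sqrt2+\varepsilon)\sqrt n$ for a fixed $\varepsilon>0$.

\end{document}
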